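# ON THE MINIMAX ESTIMATION OF A QUADRATIC FUNCTIONAL WHEN THE DESIGN DENSITY IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the estimation of $\int_{[0,1]^d}f^2$, where $f$ is a bounded regression function of Besov smoothness $s$. The design density is unknown, bounded above and below, and of Hölder smoothness $\gamma$. For independent observations and the mean absolute error, we prove a minimax lower bound $n^{-\rho}$ with an explicit exponent, for all $s,\gamma>0$ and all $d$. We attain it up to a constant when $s<1$ or when $\gamma$ exceeds an explicit threshold, which covers every case if $d\le2$. For $s<d/2$, the exponent passes through infinitely many regimes as $\gamma$ decreases. In every dimension, the rate $n^{-1/2}$ is attainable if and only if $s+\min(s,\gamma)\ge d/2$. If the design has no smoothness and $s<d/2$, the minimax rate is $n^{-s/d}e^{-\kappa\sqrt{\ln n}}$ up to logarithmic factors, with $\kappa$ explicit. We give applications to exponentially α-mixing observations and to responses missing at random.

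**Key words:** Quadratic functional, Unknown design, Minimax rates, Wavelets, Moment matching, Missing data.

## 1. Introduction

Fix $d\ge1$ and consider a pair $(X,Y)$ with $Y=f(X)+\xi$ and $\mathrm E(\xi\mid X)=0$, where $X$ has a density $g$ on $[0,1]^d$. From $n$ observations of this pair, we want to estimate

$$Q_f=\int_{[0,1]^d}f^2(x)\,dx .$$

When $g$ is known and $f$ has smoothness $s>d/2$, Chesneau, Kachour and Navarro [3] obtain the rate $\sqrt{\ln n/n}$ from α-mixing data. For independent data, the benchmark is the rate $n^{-\min(1/2,\,4s/(4s+d))}$, which goes back to [2] in the density model.

The estimator of [3] divides by $g$, which is rarely known. The main tool for an unknown design is the theory of higher order influence functions [9, 10, 11, 12]. It treats functionals such as $\int f^2g$ and the mean of a response missing at random. If $\sigma<d/2$ is the total smoothness of two nuisance functions, the lower bound of [12] is $n^{-2\sigma/(2\sigma+d)}$. It is attained in [9, 10] provided that a design density is smooth enough. This proviso can be removed for such functionals in the parametric regime [8]. Root-$n$ estimation of linear functionals under a smooth unknown design is studied in [4]. For the noise variance under a design that is only bounded above and below, [1] gives bounds that match up to a factor $e^{C\sqrt{\ln n}}$. We know of no earlier result that gives the minimax rate for $Q_f$ as a function of the smoothness $\gamma$ of $g$.

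This paper determines that rate, up to constants, for all $\gamma>0$ when $s<1$. For $s\ge1$ it does so when $\gamma$ exceeds an explicit threshold, which is no restriction if $d\le2$. The lower bound holds for all parameters. It shows that the rate $n^{-2\sigma/(2\sigma+d)}$, with $\sigma=s+\min(s,\gamma)$, cannot be attained when

$$\gamma<\gamma_*:=\frac{s(d-2s)}{2(d+s)} .$$

Below $\gamma_*$ there is an infinite sequence of regimes, produced by priors that perturb $f$ at two different spatial scales. We also treat designs with no smoothness, for all $s$ and $d$. There, the value $d/2$ in [3] becomes the true threshold for the parametric rate.

Section 2 fixes notation. Section 3 describes the estimators and states the results, and Section 4 gives two applications. All proofs are in Section 5.

## 2. Preliminaries on wavelets

### 2.1. Piecewise polynomial multiresolution on $[0,1]^d$

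A cube of level $j$ is a dyadic cube of side $2^{-j}$. Put $\mathcal K_j(x,y)=2^{jd}$ if $x$ and $y$ lie in the same cube of level $j$, and $\mathcal K_j(x,y)=0$ otherwise.

Let $P_j$ be the orthogonal projection of $\mathbb L_2([0,1]^d)$ onto the functions that are polynomials of degree at most $L=\lfloor s\rfloor$ on each cube of level $j$. Its kernel is bounded by $C\mathcal K_j$. The wavelet detail at level $j$ is $\nabla_j=P_j-P_{j-1}$. For $s<1$ this is the Haar system.

### 2.2. Function spaces

For $t>0$ and $r=\lfloor t\rfloor+1$, let $|F|_{t,p}=\sup_z|z|^{-t}\|\Delta_z^rF\|_p$, where $\Delta^r_z$ is the $r$-th difference. This is the seminorm of the Besov space $B^t_{p,\infty}$. Fix $M\ge2$ and $0<g_-<1<g_+$, and set

$$\mathcal L^s=\{f:\|f\|_\infty\le M,\ |f|_{s,2}\le M\},$$

$$\mathcal G^0=\{\text{densities } g: g_-\le g\le g_+\},\qquad \mathcal G^\gamma=\{g\in\mathcal G^0:|g|_{\gamma,\infty}\le M\}.$$

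Up to its radius, $\mathcal L^s$ is the class of regression functions in [3]. For $f\in\mathcal L^s$ and $g\in\mathcal G^\gamma$, we have (see [5])

$$\|f-P_jf\|_2\le C2^{-js},\qquad \|g-P_jg\|_\infty\le C2^{-j\min(\gamma,s)}. \tag{2.1}$$

For smooth $F$ and $h>0$, separating the cases $|z|\le h$ and $|z|>h$ gives

$$|F|_{t,p}\le Ch^{-t}\big(\|F\|_p+h^r\|D^rF\|_p\big). \tag{2.2}$$

## 3. Estimator and results

### 3.1. Estimator

Put $m=fg$. The measures $g\,dx$ and $m\,dx$ are estimated without bias by averages of $\delta_{X_i}$ and $Y_i\delta_{X_i}$. We call *local form with levels $j_1,\dots,j_p$* a quantity

$$\int\Gamma(x_0,\dots,x_p)\prod_{i=0}^p\nu_i(x_i)\,dx_i,\qquad \nu_i\in\{1,g,m\},\qquad |\Gamma|\le C\prod_{i=1}^p\mathcal K_{j_i}(x_0,x_i), \tag{3.1}$$

with $\Gamma$ known. We estimate it by replacing each factor $g$ or $m$ by its empirical version, computed on its own subsample. Our estimator for $\gamma>0$ approximates $Q_f=\int m^2/g^2$ by a sum of local forms of bounded degree, estimates each of them, and clips the total to $[0,M^2]$.

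Half of the data is reserved for a pilot histogram $\hat g$ on about $n^{1/4}$ dyadic cubes, clipped to $[g_-,g_+]$. Let $N$ satisfy $2^{Nd}\le n<2^{(N+1)d}$. Division by $P_Ng$ is replaced by multiplication by

$$w=\hat g^{-1}\sum_{k=0}^K(1-P_Ng/\hat g)^k, \tag{3.2}$$

where $K$ is a large constant.

Levels up to $N$ cost only constants in variance, whereas each factor at a finer level is expensive. Products of details must therefore be truncated according to all their levels jointly, an idea from [6] and [9, 10]. The additional step here is (5.6) below. It removes the coarse part of $f$ from each product at an intermediate level chosen for that product. The exact truncation rules are given in Section 5.

### 3.2. Results

For $\gamma\ge0$, let

$$R_n(s,\gamma)=\inf_{\hat Q}\ \sup\ \mathrm E|\hat Q-Q_f| .$$

Here $\hat Q$ is based on $n$ independent observations. The supremum is over all laws with $f\in\mathcal L^s$, $g\in\mathcal G^\gamma$ and $\mathrm E(\xi^2\mid X)\le M$.

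For $\gamma>0$, put $\omega=\min(\gamma/s,1)$ and $\sigma_k=s+k\min(\gamma,s)$, and define

$$\rho_0=\frac{2\sigma_1}{2\sigma_1+d},\qquad \rho_k=\frac{(k+2)\sigma_k}{2\sigma_k+(k+1-\omega)d}\quad(k\ge1),$$

$$\rho=\min\Big(\frac12,\ \min_{k\ge0}\rho_k\Big),\qquad T=\frac{d-2\sigma_1}{d+2\sigma_1}.$$

**THEOREM 1.** *Let $d\ge1$ and $s,\gamma>0$. There are constants $c,C>0$ such that, for large $n$:*

*(i) $R_n(s,\gamma)\ge c\,n^{-\rho}$.*

*(ii) If $s<1$ or $\gamma>sT$, then $R_n(s,\gamma)\le C\,n^{-\rho}$.*

The condition $\gamma>sT$ holds whenever $\gamma\ge s$ or $\sigma_1\ge d/2$. Together with Lemma 1 in Section 5, this gives the following.

**COROLLARY 1.** *Let $s,\gamma>0$.*

*(a) If $d\le2$, then $R_n(s,\gamma)\asymp n^{-\rho}$.*

*(b) For every $d$, $R_n(s,\gamma)\asymp n^{-1/2}$ if and only if $s+\min(s,\gamma)\ge d/2$.*

*(c) For every $d$, the known-design rate $n^{-\min(1/2,\,4s/(4s+d))}$ is attainable if and only if $\gamma\ge\min(s,d/2-s)$.*

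*(d) Let $\sigma_1<d/2$. The rate $n^{-\rho_0}$ is unattainable if $\gamma<\gamma_*$. It is attainable if $\gamma\ge\gamma_*$ and $s<1$.*

The next result assumes no smoothness of the design.

**THEOREM 2.** *If $s>d/2$, then $R_n(s,0)\asymp n^{-1/2}$. If $\theta=s/d\le1/2$, put*

$$\varrho=\frac{\sqrt{g_+}+\sqrt{g_-}}{\sqrt{g_+}-\sqrt{g_-}},\qquad \kappa=2\sqrt{\theta(1-2\theta)\ln\varrho}.$$

*Then, for large $n$,*

$$c\,n^{-\theta}e^{-\kappa\sqrt{\ln n}}\le R_n(s,0)\le C(\ln n)^C\,n^{-\theta}e^{-\kappa\sqrt{\ln n}} .$$

**REMARK 1.** Fix $s<d/2$. As $\gamma\to0$, $\rho_k$ tends to $(k+2)s/(2s+(k+1)d)$, which decreases strictly to $s/d$ as $k\to\infty$. The minimizing index therefore tends to infinity, and infinitely many regimes occur. For example, with $d=1$ and $s=1/4$, the known-design exponent is $1/2$. At $\gamma=0.01$ we get $\rho_0\approx0.342$, while the minimax exponent is $\rho_2\approx0.309$.

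**REMARK 2.** All lower bounds use Gaussian noise independent of $X$, so they hold within the regression model of [3]. For $\gamma\le s$ they use only $N(0,1)$ noise and functions $f$ in a Hölder ball.

**REMARK 3.** One region is left open: $d\ge3$, $1\le s<d/2$ and $0<\gamma\le sT$. There we have the lower bound of Theorem 1 and the upper bound of Theorem 2, which do not match. Our estimators depend on $s$ and $\gamma$, and we do not study adaptation.

## 4. Applications of Theorem 1

### 4.1. Regression model with dependent observations

**Model.** We observe $n$ consecutive terms of a strictly stationary sequence $(X_t,Y_t)$. Its marginal law belongs to the class that defines $R_n(s,\gamma)$.

**Assumptions.** The α-mixing coefficients satisfy $\alpha_k\le ae^{-bk}$ for given $a,b>0$, as in [3].

**Result.**

**PROPOSITION 1.** *Let $\gamma>0$, and suppose that $s<1$ or $\gamma>sT$. The minimax mean absolute error for $Q_f$ lies between $c\,n^{-\rho}$ and $C(\ln n/n)^\rho$.*

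In particular, the rate of [3, Proposition 2] is attainable with an unknown $g\in\mathcal G^\gamma$ as soon as $s+\min(s,\gamma)\ge d/2$.

### 4.2. Missing data model

**Model.** The covariate $X$ is uniform on $[0,1]^d$, and $Y=f(X)+\xi$. Given $X$, an indicator $R$ is independent of $Y$ and has mean $\pi(X)$. We observe $n$ independent copies of $(X,R,RY)$ and estimate $\mathrm E(Y)=\int f$.

**Assumptions.** We suppose that $f\in\mathcal L^s$, $\mathrm E(\xi\mid X)=0$, $\mathrm E(\xi^2\mid X)\le M$, $1/4\le\pi\le3/4$ and $|\pi|_{\gamma,\infty}\le M$.

**Result.**

**PROPOSITION 2.** *If $0<\gamma\le s$, both parts of Theorem 1 hold for the minimax mean absolute error in this model.*

So when $\gamma<\gamma_*$, the rate $n^{-2(s+\gamma)/(2(s+\gamma)+d)}$ of [12] cannot be attained in this model, although the law of the covariate is known.

## 5. Proofs

Constants $c,C>0$ may change from line to line. They do not depend on $n$ or on the law of the data, and $n$ is large.

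We first record that, for $k\ge1$, the inequality $\rho\le\rho_k$ can be written as

$$(k+1-\omega)\rho d/\sigma_k-(k+1)\le1-2\rho. \tag{5.1}$$

**LEMMA 1.** *If $\sigma_1\ge d/2$, then $\rho=1/2$. If $\sigma_1<d/2$, then $\rho=\rho_0$ if and only if $\gamma\ge\gamma_*$, and*

$$k\rho d/\sigma_k-k\le1-2\rho\qquad(k\ge1), \tag{5.2}$$

*with strict inequality for $k\ge2$.*

**Proof.** The first claim is immediate from the definitions. Let $\sigma_1<d/2$. Then $T=1-2\rho_0\in(0,1)$ and $\rho_0d=\sigma_1(1+T)$. Hence $\rho_k\ge\rho_0$ if and only if

$$e_k:=(1+k\omega)(k+1+T)-(k+1-\omega)(1+\omega)(1+T)\ge0 .$$

The condition $e_1\ge0$ means $\omega\ge T/(1+T)$, that is, $\gamma\ge\gamma_*$. It implies $e_{k+1}-e_k=(2k+1)\omega-T>0$ for all $k\ge1$. This proves the second claim.

For $k=1$, (5.2) says that $\rho\le\rho_0$. Let $k\ge2$. If $\omega<(k-1)/k$, then $k/\sigma_k<(k-\omega)/\sigma_{k-1}$, and we apply (5.1) with $k-1$. Otherwise $\omega\ge1/2>T/k$. It then suffices to check the strict inequality at $\rho_0$, where it follows from

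$$\sigma_k(1+T/k)-\sigma_1(1+T)=(k-1)s(\omega-T/k)>0. \qquad\square$$

**LEMMA 2.** *For bounded $p$, the estimator of (3.1) based on disjoint subsamples of size at least $cn$ is unbiased. Its variance is at most*

$$\frac Cn\prod_{i=1}^p\Big(1+\frac{2^{j_id}}n\Big).$$

**Proof.** Write each empirical measure as its mean plus a centered term, and expand. Since $g$, $m$ and $\mathrm E(Y^2\mid X)$ are bounded, the variance is at most $C\sum_{I\ne\emptyset}n^{-|I|}\|\Gamma_I\|_2^2$. Here $I\subset\{0,\dots,p\}$, and $\Gamma_I$ is the integral of $|\Gamma|$ over the variables outside $I$.

Let $i_*=0$ if $0\in I$. Otherwise let $i_*$ be an index of largest level in $I$. Dyadic cubes are nested, so $\Gamma_I\le C\prod_{i\in I\setminus\{i_*\}}\mathcal K_{j_i}(x_{i_*},x_i)$. Hence $\|\Gamma_I\|_2^2\le C\prod_{i\in I\setminus\{i_*\}}2^{j_id}$, and we sum over $I$. □

### Proof of Theorem 1(ii)

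By Hoeffding's inequality and the Hölder continuity of $g$, there is $c_0>0$ such that, with probability at least $1-1/n$,

$$\|1-g/\hat g\|_\infty+2^{-N\min(\gamma,s,d/2)}\le n^{-2c_0}.$$

The estimator is clipped, so we may condition on such a pilot. Take $K\ge1/c_0$. Then $\|w\|_\infty\le C$ and $\|1-wP_Ng\|_\infty\le1/n$.

From now on, smoothness is used only through (2.1). We may therefore assume that $\gamma\le s\le d/2$, keeping $L$ unchanged. This does not alter $\rho$.

**Case A: $\gamma>sT$.** Let $U$ be multiplication by $1-g/\hat g$, and put

$$\bar f=\sum_{k=0}^K(P_NU)^kP_N(m/\hat g),\qquad e=m-g\bar f,\qquad v=1-gw .$$

Since $m/\hat g=(I-U)f$, we have

$$\bar f=P_Nf-(P_NU)^{K+1}P_Nf+\sum_{k=0}^K(P_NU)^kP_N(I-U)(f-P_Nf).$$

Thus $\|\bar f\|_\infty\le C$ and $\|f-\bar f\|_2+\|e\|_2\le C2^{-Ns}$. Also $\|v\|_\infty\le C2^{-N\gamma}$. Using $f=\bar f+e/g$ and $1/g=w/(1-v)$, we obtain

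$$Q_f=\int\bar f^2+2\int e\bar fw+\sum_{k\ge1}\int e\,\big(2\bar fw\,v^k+kw^2e\,v^{k-1}\big). \tag{5.3}$$

The first two integrals are finite sums of local forms with levels $N$. By Lemma 2 they are estimated with error $Cn^{-1/2}$. The series is $O(2^{-N\sigma_1})$, which settles the case $\sigma_1\ge d/2$.

Now let $\sigma_1<d/2$. The terms with $k>K$ sum to $O(1/n)$. Let $P'_j$ be the analogue of $P_j$ with degree $(2K+2)L$, and let $\varphi\in\{1,\bar fw,w^2\}$. For $j\ge N$, the range of $P_j'$ contains $1-wP_jg$ and $\varphi(P_jf-\bar f)P_jg$. So (2.1) gives

$$\|v-P'_jv\|_\infty\le C2^{-j\gamma},\qquad \|e\varphi-P'_j(e\varphi)\|_2\le C(2^{-js}+2^{-Ns-j\gamma}). \tag{5.4}$$

*The term $k=1$.* Inside the parentheses in (5.3), replace $v$ and $e$ by $P'_Jv$ and $P'_Je$, where $J=\lfloor(1+T)N\rfloor$. By orthogonality and (5.4), the bias is at most

$$C(2^{-Js}+2^{-Ns-J\gamma})2^{-J\gamma}\le C2^{-J\sigma_1}\le Cn^{-\rho_0},$$

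because $\gamma>sT$. The resulting local forms have at most one level $J$, and their other levels equal $N$. The standard deviation is therefore at most $Cn^{(T-1)/2}=Cn^{-\rho_0}$.

*The terms $2\le k\le K$.* Since $\gamma>sT$, we can choose $T'\in(0,T)$ with $s+\gamma(2+T')>\sigma_1(1+T)$. Decompose each of the $k$ factors $v$ or $e$ inside the parentheses by means of $I=P'_N+\sum_{j>N}(P'_j-P'_{j-1})$. By (5.4), the component of level $j\ge N$ is $O(2^{-j\gamma})$, in $\mathbb L_\infty$ for $v$ and in $\mathbb L_2$ for $e$.

Keep the products whose levels satisfy $\sum_i(j_i-N)\le T'N$. The bias is at most $CN^k2^{-N(s+\gamma(2+T'))}$. By Lemma 2, the standard deviation is at most $CN^kn^{(T'-1)/2}$. Both are $o(n^{-\rho_0})$. Since $\rho\le\rho_0$, Case A is complete.

**Case B: $s<1$ and $\sigma_1<d/2$.** Here $L=0$ and $\rho<1/2$. Put $g_j=P_jg$, $m_j=P_jm$ and $f_j=m_j/g_j$. The function $f_j$ is the projection of $f$ in $\mathbb L_2(g\,dx)$, so (2.1) yields

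$$\|f-f_j\|_2\le C2^{-js},\qquad \|\nabla_jg\|_\infty+\|\nabla_jm\|_2\le C2^{-j\gamma}.$$

With $J=\lceil Nd/s\rceil$, telescoping gives

$$Q_f=\int f_N^2+\sum_{j=N+1}^J\int D_j\Big(\frac{m_j}{g_j^2}+\frac{m_{j-1}}{g_jg_{j-1}}\Big)+O(1/n), \tag{5.5}$$

where

$$D_j=g_j(f_j-f_{j-1})=\nabla_jm-f_{j-1}\nabla_jg .$$

Note that $P_{j-1}D_j=0$ and $\|D_j\|_2\le C2^{-js}$.

*Step 1: monomials.* Write $g_j=g_N+\sum_{N<l\le j}\nabla_lg$, and similarly for $m_j$, $g_{j-1}$ and $m_{j-1}$. Expand the reciprocals in (5.5) as geometric series. Up to $O(1/n)$, the expression in parentheses becomes a finite sum of *monomials*. A monomial $\mu$ of order $k$ is a product of:

- a constant, a power of $1/g_N$, and possibly $m_N$;
- $k$ details of $g$ or $m$ with levels $j_1,\dots,j_k\in(N,j]$, at most one of them a detail of $m$.

With $S=\sum_ij_i$, we have $\|\mu\|_2\le C2^{-\gamma S}$. We discard all monomials of order greater than $K$, each of which contributes $O(1/n)$. If no $j_i$ equals $j$, then $\int D_j\mu=0$. So we may assume that $\max_ij_i=j$.

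For any $j'\in[N,j-1]$, we have the identity

$$D_j\mu=\frac{g_{j'}\nabla_jm-m_{j'}\nabla_jg}{g_N}\,\mu-\frac{g_{j'}}{g_N}(f_{j-1}-f_{j'})(\nabla_jg)\,\mu-\sum_{N<l\le j'}D_j\,\frac{\mu\nabla_lg}{g_N}. \tag{5.6}$$

The integral of the first term equals

$$\int m\,g_N^{-1}g_{j'}\nabla_j\mu-\int g\,g_N^{-1}m_{j'}\nabla_j\mu .$$

Replace $1/g_N$ by $w$ throughout, at a cost $O(1/n)$. We obtain a bounded number of local forms with levels $j_1-1,\dots,j_k-1,j',N,\dots,N$. By Lemma 2, their estimators have standard deviation at most

$$Cn^{-1/2}2^{dV/2},\qquad V=S+j'-(k+1)N. \tag{5.7}$$

The integral of the second term in (5.6) is $O(2^{-sj'-\gamma j-\gamma S})$, and it vanishes if $j'=j-1$. The third term consists of monomials of order $k+1$ multiplied by $D_j$.

*Step 2: the truncation rule.* Let $t=\rho dN$, so that $2^{-t}\asymp n^{-\rho}$. For a small constant $\eta>0$, put

$$\iota=kj-S\ge0,\qquad z=t+\eta\iota-sj-\gamma S=t+(\gamma+\eta)\iota-\sigma_kj .$$

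If $z\le0$, discard $\int D_j\mu$. The error is at most $C2^{-t-\eta\iota-|z|}$.

If $z>0$, let $j'$ be the smallest integer in $[N,j-1]$ such that

$$sj'+\gamma j+\gamma S\ge t+\eta(\iota+z), \tag{5.8}$$

and let $j'=j-1$ if there is none. Estimate the first term of (5.6). Discard the second, with an error at most $C2^{-t-\eta(\iota+z)}$. Apply the same rule to each monomial in the third.

The procedure stops at order $K$. By induction on $k$, each list of levels occurs a bounded number of times. In particular there are $O((\ln n)^C)$ terms, so the $O(1/n)$ errors are negligible. The term $\int f_N^2=\int m_N^2w^2+O(1/n)$ is estimated with error $Cn^{-1/2}$.

*Step 3: the variance.* We claim that, for $\eta$ small enough and $z>0$,

$$V\le(1-2\rho)N-c(\iota+z)+C. \tag{5.9}$$

If $j'=N$, this follows from (5.2) and the identity

$$S=\frac{kt-kz-(s-k\eta)\iota}{\sigma_k}.$$

If $j'>N$, then (5.8) fails at $j'-1$, so $j'\le(1-\omega)j+(1+\eta)z/s+1$. Substituting $j=(t+(\gamma+\eta)\iota-z)/\sigma_k$, we get

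$$S+j'\le\frac{(k+1-\omega)t}{\sigma_k}-\frac{1-\omega+\omega^2}{1+k\omega}\,\iota-\frac{k-(k+1)\omega}{\sigma_k}\,z+C\eta(\iota+z)+1 .$$

When $\omega<k/(k+1)$, this and (5.1) give (5.9).

When $\omega\ge k/(k+1)$, the inequalities $S\le kj$ and $j'\le j$ give

$$\gamma j\ge\frac{s}{k+1}S+\Big(\gamma-\frac{ks}{k+1}\Big)j' .$$

The left side of (5.8) is then at least $\sigma_{k+1}(S+j')/(k+1)$. Since (5.8) fails at $j'-1$ and $\iota+z\le CN$, it follows that

$$S+j'\le(k+1)t/\sigma_{k+1}+C\eta N+C .$$

The strict form of (5.2) gives $V\le(1-2\rho-c)N+C$ for small $\eta$, which again implies (5.9).

*Step 4: summation.* By Step 2, (5.7) and (5.9), each monomial contributes at most $Cn^{-\rho}2^{-c(\iota+|z|)}$ to the risk. For fixed $k$ and $\iota$, there are at most $(1+\iota)^k$ choices of the differences $j-j_i$. Given these, $z$ runs through an arithmetic progression of step $\sigma_k$ as $j$ varies. The total is therefore at most $Cn^{-\rho}$. □

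### Proof of Theorem 1(i)

We use the method of two fuzzy hypotheses [13, Section 2.7.4]. Suppose that two priors are supported by the model with probability tending to one, and that their mixtures are at a sufficiently small Hellinger distance. Suppose also that $Q_f$ concentrates under them, within $o(\Delta)$, around two values $\Delta$ apart. Then the minimax risk is at least $c\Delta$.

Matching moments of priors is classical; see [7, 15]. For $q=1$ the next lemma gives a bound of the type proved in [12]. Its new feature is the second scale when $q\ge2$.

**LEMMA 3.** *Fix an integer $q\ge1$. Let $h\le H$ be negative powers of $2$ depending on $n$, with $H=h$ if $q=1$ and $H/h\to\infty$ if $q\ge2$. Put $\Delta=H^sh^{q\gamma}$. Suppose that $\Delta\ge n^{-1/2}$ and*

$$nH^d\le C,\qquad H^s\le Ch^{s-\gamma},\qquad n(nH^d)(nh^d)^{q-1}\Delta^2\le C .$$

*Then $R_n(s,\gamma)\ge c\Delta$.*

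**Proof.** *The priors.* Choose smooth functions $\phi$ and $\Psi$, bounded by $1$ and compactly supported in $(0,1)^d$, with $\int\phi=0$. If $q=1$, require $\int\Psi\phi\ne0$. If $q\ge2$, require $\int\Psi\ne0$ and $\int\phi^q\ne0$. Let $\phi_h$ consist of a rescaled copy of $\phi$ in each *fine* cube, of side $h$. Let $\Psi_H$ consist of a rescaled copy of $\Psi$ in each *coarse* cube, of side $H$. In both cases $|\int\Psi_H\phi_h^q|\ge c$.

Let $u$ be uniform on $[-1,1]$, and fix an integer $L_0\ge d/s$. By linear algebra, there are polynomials $\chi_0,\dots,\chi_q$ and an odd polynomial $\vartheta$ such that

$$\mathrm E[\chi_r(u)u^{r'}]=\mathbf 1_{r=r'}\quad(0\le r,r'\le q),\qquad \mathrm E[\vartheta(u)\Phi(u)]=\mathrm E[\Phi'(u)]\quad(\deg\Phi\le L_0). \tag{5.10}$$

Attach a variable $v$ to each coarse cube, and variables $u_B,w_{B,1},\dots,w_{B,q}$ to each fine cube $B$. Write $w_{B,0}$ for the variable $v$ of the coarse cube containing $B$. With $A=c_1H^s$ and $b(x)=c_1h^\gamma\phi_h(x)$, define on $B$

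$$g(x)=1-u_Bb(x),\qquad f(x)=1+AF(x),\qquad F(x)=\Psi_H(x)\sum_{p=0}^qw_{B,p}\,b(x)^p .$$

The noise is $N(0,1)$. By (2.2) and $H^sh^\gamma\le Ch^s$, we have $f\in\mathcal L^s$ and $g\in\mathcal G^\gamma$ when $c_1$ is small.

Under the base law, with expectation $\mathrm E_0$, all these variables are independent and uniform on $[-1,1]$. The two priors have densities

$$\prod_B(1\pm\eta\tau_B),\qquad \tau_B=\sum_{p=0}^q\vartheta(w_{B,p})\chi_{q-p}(u_B),$$

where the constant $\eta>0$ ensures $|\eta\tau_B|\le1$. Given the $v$'s, the $\tau_B$ are independent and centered under the base law. So these are probability densities, and coarse cubes remain independent. Changing the signs of all $v$'s and $w$'s exchanges the two priors.

*Separation.* By (5.10), $\mathrm E_\pm w_{B,p}=\pm\eta\mathbf 1_{p=q}$. By symmetry, $\int F^2$ has the same law under both priors. Hence

$$|\mathrm E_+Q_f-\mathrm E_-Q_f|=4\eta A\Big|\int\Psi_Hb^q\Big|\asymp\Delta .$$

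Independence of the coarse cubes bounds the prior standard deviation of $Q_f$ by $CAH^{d/2}=o(n^{-1/2})=o(\Delta)$.

*The mixtures.* Every coarse cube has $g$-mass $H^d$. We may therefore condition on which coarse cube contains each observation. Consider a coarse cube with $l$ observations $(x_i,y_i)$. With respect to $l$ copies of the product of the uniform law on this cube and $N(1,1)$, their mixture densities are

$$p_\pm=\mathrm E_\pm\Big[\mathcal E\prod_B\Pi_B(u_B)\Big],$$

where, with $b_i=b(x_i)$,

$$\Pi_B(u)=\prod_{x_i\in B}(1-b_iu),\qquad \mathcal E=\prod_{i=1}^le^{AF(x_i)(y_i-1)-A^2F(x_i)^2/2}.$$

Unoccupied fine cubes integrate out. So

$$p_+-p_-=2\sum_{|I|\text{ odd}}\eta^{|I|}\,\mathrm E_0\Big[\mathcal E\prod_{B\in I}\tau_B\prod_B\Pi_B(u_B)\Big], \tag{5.11}$$

where $I$ ranges over sets of occupied fine cubes.

Let $W=\prod_iCe^{C|y_i-1|}$, with $C$ independent of $c_1$. Regard (5.11) as an entire function of a complex variable $A$, with $b$ held fixed. By symmetry it vanishes at $A=0$. We show that it is bounded by $h^{q\gamma}W$ for $|A|\le1$.

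Pick $B\in I$ and consider the $p$-th term of $\tau_B$. Since $\chi_{q-p}$ is orthogonal to all lower powers, integration in $u_B$ gives a factor $C^lh^{(q-p)\gamma}$. If $p\ge1$, integration in $w_{B,p}$ gives a further factor $h^{p\gamma}$, because $\vartheta$ is centered and $|\partial\mathcal E/\partial w_{B,p}|\le h^{p\gamma}W$. There are at most $2^l$ sets $I$, so the bound follows after enlarging $C$. By the Schwarz lemma,

$$|p_+-p_-|\le Ah^{q\gamma}W. \tag{5.12}$$

*Cancellation.* We claim that (5.11) has a zero of order greater than $L_0$ at $A=0$ in each of two cases:

(a) every fine cube contains fewer than $q$ points;

(b) $l=q$ and all points lie in one fine cube.

For $r\le L_0$, the coefficient of $A^r$ in $\mathcal E$ is a polynomial $\Phi$ of degree $r$ in $F(x_1),\dots,F(x_l)$. It does not involve the $u_B$. Let $\Pi_{B,r}$ be the coefficient of $u^r$ in $\Pi_B$. If $B$ contains at most $q$ points and $x_i\in B$, then

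$$\sum_{p=0}^qb_i^p\,\Pi_{B,q-p}=0. \tag{5.13}$$

Indeed, the left side is the coefficient of $u^q$ in $\Pi_B(u)/(1-b_iu)$, a polynomial of degree less than $q$.

Let $\mathrm E_B$ denote integration in $u_B,w_{B,1},\dots,w_{B,q}$. By (5.10) and (5.13),

$$\mathrm E_B[\tau_B\Pi_B\Phi]=\Pi_{B,q}\ \mathrm E_B\Big[\vartheta(v)\Phi-\sum_{x_i\in B}\Psi_H(x_i)\,\partial_i\Phi\Big].$$

In case (a), $\Pi_{B,q}=0$, so every term of (5.11) has a zero coefficient of $A^r$. In case (b), $I=\{B\}$ and the bracket equals $\vartheta(v)\Phi-\partial\Phi/\partial v$. Its integral in $v$ vanishes by (5.10). This proves the claim. In both cases the Schwarz lemma gives $|p_+-p_-|\le A^{L_0+1}W$.

*Hellinger distance.* In all other cases, $l>q$ and some $q$ points share a fine cube. The latter event has probability at most $2^l(h/H)^{d(q-1)}$ under the uniform law. Moreover $p_\pm\ge1/W$, and $W^3$ has integral at most $C^l$. The squared Hellinger distance within the cube is thus at most

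$$C^l\Big(A^{2L_0+2}\mathbf 1_{l\ge1}+c_1^2\Delta^2(h/H)^{d(q-1)}\mathbf 1_{l>q}\Big).$$

A coarse cube contains $l$ points with probability at most $(nH^d)^l/l!$. Summing over $l$ and over the $H^{-d}$ cubes bounds the total squared distance by

$$CnA^{2L_0+2}+Cc_1^2\,n(nH^d)(nh^d)^{q-1}\Delta^2 .$$

The first term tends to zero, and the second is small when $c_1$ is small. □

We now choose the parameters. If $\rho=1/2$, it suffices to compare the constants $f=1$ and $f=1+cn^{-1/2}$. So assume that $\rho<1/2$.

*Suppose that $\gamma\le s$.* If $\rho=\rho_0$, apply Lemma 3 with $q=1$ and $h\asymp n^{-\rho/\sigma_1}$. Then $\Delta\asymp n^{-\rho}$ and $n(nh^d)\Delta^2\asymp1$, so $nh^d\le C$.

If $\rho=\rho_k<\rho_0$, take $q=k+1$, $h\asymp n^{-\rho/\sigma_k}$ and $H\asymp h^{1-\omega}$. Then $\Delta\asymp h^{\sigma_k}\asymp n^{-\rho}$. Equality in (5.1) says that $n(nH^d)(nh^d)^k\Delta^2\asymp1$, while (5.2) says that $n(nh^d)^k\Delta^2\ge c$. Hence $nH^d\le C$, and Lemma 3 applies.

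*Suppose that $\gamma>s$.* By Lemma 1, $\rho=4s/(4s+d)$. We take $g=1$ and hide $f$ in the noise variance, in the spirit of [14]. Let $\psi$ be smooth and compactly supported, with $\sum_{k\in\mathbb Z^d}\psi^2(x-k)=1$. Put $h=n^{-2/(4s+d)}$ and $A=c_1h^s$. Compare $f=0$, with noise $N(0,1)$, to

$$f=A\sum_kv_k\,\psi(\cdot/h-k),\qquad v_k\text{ independent }N(0,1),$$

with noise $N(0,1-A^2)$. By (2.2), $f\in\mathcal L^s$ with probability tending to one. Also $Q_f/A^2$ has mean $1$ and variance $O(h^d)$.

Given the design, the second mixture is $N(0,I+A^2\Sigma)$, where $\Sigma\succeq-I$, $\Sigma_{ii}=0$ and $|\Sigma_{ii'}|\le\mathbf 1_{|X_i-X_{i'}|\le Ch}$. Its Kullback–Leibler divergence from $N(0,I)$ is at most $A^4\sum\Sigma_{ii'}^2$. This has mean at most $CA^4n^2h^d=Cc_1^4$. Hence $R_n(s,\gamma)\ge cA^2\asymp n^{-\rho}$. □

### Proof of Theorem 2

Both bounds rest on Chebyshev approximation, used as in [15].

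*Lower bound.* The bound $cn^{-1/2}$ was noted above, so let $\theta<1/2$. We use one scale $h$. Let $\phi$ equal $1$ on a small subcube of $(0,1)^d$ and a negative constant elsewhere, with $\int\phi=0$. If the subcube is small enough, then $1+u\phi\in[g_-,g_+]$ for all $u\in\mathcal I=[g_--1,g_+-1]$. Let $\Psi\ge0$ be a nonzero smooth function supported in the subcube.

Polynomials $\Pi$ of degree at most $q$ satisfy Chebyshev's extremal inequality $|\Pi(-1)|\le\varrho^q\sup_{\mathcal I}|\Pi|$. By the Hahn–Banach theorem, there are a random variable $u\in\mathcal I$, a sign $\chi(u)$ and a number $\epsilon\ge\varrho^{-q}$ such that

$$\mathrm E[\chi(u)\Pi(u)]=\epsilon\,\Pi(-1)\qquad(\deg\Pi\le q).$$

Independently in each cube of side $h$, set $g=1+u\phi_h$ and $f=1\pm A\chi(u)\Psi_h$, with $A=c_1h^s$. The noise is $N(0,1)$. The prior means of $Q_f$ differ by at least $cA\varrho^{-q}$, and the prior standard deviations are at most $CAh^{d/2}$.

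For a cube with $l$ observations,

$$p_+-p_-=\mathrm E\Big[\chi(u)\prod_i(1+u\phi_h(x_i))\Big]\,(\mathcal E_+-\mathcal E_-),$$

where $\mathcal E_\pm$ is the Gaussian likelihood ratio for $f=1\pm A\Psi_h$. If no point lies in the subcube, the last factor vanishes. Otherwise the product is divisible by $1+u$, so the expectation vanishes when $l\le q$. In every case $|p_+-p_-|\le AW$. As in Lemma 3, for $nh^d\le1$ the squared Hellinger distance is at most $CnA^2(nh^d)^q$, with $C$ independent of $q$.

Take

$$q=\Big\lceil\sqrt{\theta(1-2\theta)\ln n/\ln\varrho}\,\Big\rceil,$$

and let $h$ be the largest negative power of $2$ with $(nh^d)^q\le n^{2\theta-1}$. The squared distance is then at most $Cc_1^2$, and $A\varrho^{-q}\ge cn^{-\theta}e^{-\kappa\sqrt{\ln n}}$. The prior standard deviations are negligible in comparison.

*Upper bound.* Let $f_j$ be the projection of $f$ in $\mathbb L_2(g\,dx)$ onto the range of $P_j$. Then $\|f-f_j\|_2\le C2^{-js}$. For a cube $B$ of level $j-1$, put $\delta_B=|B|^{-1}\int_B(f_j^2-f_{j-1}^2)$. We have $\sum_B|B|\,|\delta_B|\le C2^{-js}$.

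Let $z_B$ be the vector of rescaled moments of $g$ and $m$, of degree at most $2L$, on the children of $B$. It is bounded. It has the form $|B|^{-1}\mathrm E\,\psi_B(X,Y)$, with $|\psi_B|\le C(1+|Y|)\mathbf 1_{X\in B}$.

Let $G_0,\dots,G_{2^d}$ be the Gram matrices in $\mathbb L_2(g\,dx)$ of Lebesgue-orthonormal polynomial bases on $B$ and on its children. They are linear in $z_B$, and their spectra lie in $[g_-,g_+]$. Define

$$\mathcal R(\zeta,z_B)=\prod_i\det\Big((1+\zeta^2)I-2\zeta\,\frac{(g_++g_-)I-2G_i}{g_+-g_-}\Big)^{-2}=\sum_{r\ge0}\mathcal R_r(z_B)\,\zeta^r .$$

At $\zeta=1/\varrho$, the $i$-th matrix is a fixed multiple of $G_i$. By Cramer's rule, $\delta_B=\mathcal N(z_B)\mathcal R(1/\varrho,z_B)$ for a fixed polynomial $\mathcal N$, and $|\mathcal N(z_B)|\le C|\delta_B|$.

Each $\mathcal R_r$ is a polynomial of degree at most $r$. The determinants factor into terms $1-\zeta e^{\pm i\beta}$ with $\beta$ real, so $|\mathcal R_r(z_B)|\le C(1+r)^C$. Put $F_k=\mathcal N\sum_{r<k}\varrho^{-r}\mathcal R_r$. Then

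$$\Big|\int(f_j^2-f_{j-1}^2)-\sum_B|B|F_k(z_B)\Big|\le C2^{-js}k^C\varrho^{-k}. \tag{5.14}$$

The function $\mathcal R$ is analytic and bounded for $|\zeta|\le\varrho^{-1/2}$ and $z$ in a complex ball of fixed radius about $z_B$. So $F_k$ is bounded on this ball uniformly in $k$. By Cauchy's estimates, its $r$-th derivative at $z_B$ has norm at most $C^rr!$.

Estimate $\sum_B|B|F_k(z_B)$ by its unbiased U-statistic, whose order is $k'\le k+C$. The $r$-th Taylor kernel of this functional is

$$\frac1{r!}\sum_B|B|^{1-r}D^rF_k(z_B)[\psi_B,\dots,\psi_B].$$

The summands have disjoint supports, so its squared $\mathbb L_2$ norm is at most $C^r|B|^{1-r}$. By Hoeffding's decomposition, the variance is at most

$$\sum_{r=1}^{k'}\binom nr^{-1}C^r|B|^{1-r}\le\frac1n\sum_{r=1}^{k'}(Cr)^r\Big(\frac{2^{jd}}n\Big)^{r-1}. \tag{5.15}$$

Start at the level $j_0$ with $2^{j_0d}\asymp n/(\ln n)^2$. The same construction, with $k\asymp\ln n$, estimates $\int f_{j_0}^2$ with bias $O(1/n)$ and variance $O(1/n)$. Since $|Q_f-\int f_{j_0}^2|\le C2^{-j_0s}$, this settles the case $\theta\ge1/2$.

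For $\theta<1/2$, put $y=\kappa\sqrt{\ln n}-C_1\ln\ln n$ and $\ell_j=\ln(2^{jd}/n)$. Add the estimated increments for all $j>j_0$ with $\theta\ell_j<y$, using

$$k=\lceil(y-\theta\ell_j)/\ln\varrho\rceil=O(\sqrt{\ln n}).$$

By (5.14), the total bias, including that of the omitted levels, is at most $C(\ln n)^Cn^{-\theta}e^{-y}$. Furthermore,

$$k'\max(\ell_j,0)\le\frac{y^2}{4\theta\ln\varrho}+C\sqrt{\ln n}\le(1-2\theta)\ln n-cC_1\sqrt{\ln n}\,\ln\ln n ,$$

and $(Ck')^{k'+1}\le e^{C\sqrt{\ln n}\,\ln\ln n}$. For $C_1$ large, (5.15) is therefore at most $n^{-2\theta}e^{-2\kappa\sqrt{\ln n}}$. Summing the standard deviations over the $O(\sqrt{\ln n})$ levels completes the proof. □

### Proof of Proposition 1

Independent sequences belong to the model, so the lower bound follows from Theorem 1.

Partition $[0,1]^d\times[-n,n]$ into dyadic cubes of side about $n^{-C_1}$, and add the set $\{|y|>n\}$. This gives at most $n^{C_2}$ cells. Keep one observation in every $k=\lceil C_3\ln n\rceil$. Decoupling one cell label at a time, we see that the labels of the retained observations are within $n^{1+C_2}\alpha_k$ of independent labels in total variation. This is at most $1/n$ when $C_3$ is large.

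We can therefore couple the retained observations with an independent sample so that, with probability $1-O(1/n)$, all labels agree and all responses lie in $[-n,n]$. On this event the two pilots coincide. Before clipping, the estimator of Theorem 1 is a polynomial in the data as long as each $X_i$ stays in a dyadic cube of level $O(\ln n)$. Its first derivatives are at most $n^C$, with $C$ independent of $C_1$. For $C_1$ large, its values on the two samples differ by at most $1/n$. Theorem 1(ii), with a sample size of order $n/\ln n$, gives the result. □

### Proof of Proposition 2

For the upper bound, replace $g$ by $\pi$ and use the empirical measures built from $R_i\delta_{X_i}$ and $R_iY_i\delta_{X_i}$. The proof of Theorem 1(ii) never uses $\int g=1$. Apply it to the responses $Y+1$ and $Y-1$, and use $4\int f=Q_{f+1}-Q_{f-1}$.

For the lower bound, take $\pi=g/2$ in the proof of Lemma 3. The two priors separate $\int f$ by $c\Delta$. An observation with $R_i=1$ contributes to the likelihood as before. An observation with $R_i=0$ contributes the factor $1+b_iu$ to $\Pi_B$ and nothing to $\mathcal E$. So the degree of $\Pi_B$ is still at most the number of points in $B$, and (5.13) holds for every $i$ with $\partial_i\Phi\ne0$. The rest of the proof, including the choice of parameters for $\gamma\le s$, is unchanged. □
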